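\documentclass[11pt]{article}

\usepackage{algorithm,algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{mainrestated}{Theorem \ref{thm:main} Restated}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\hutch}{H}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hpp}{\textnormal{Hutch++}}
\newcommand{\mA}{\boldsymbol{A}}
\newcommand{\mB}{\boldsymbol{B}}
\newcommand{\mG}{\boldsymbol{G}}
\newcommand{\mI}{\boldsymbol{I}}
\newcommand{\mM}{\boldsymbol{M}}
\newcommand{\mP}{\boldsymbol{P}}
\newcommand{\mQ}{\boldsymbol{Q}}
\newcommand{\mR}{\boldsymbol{R}}
\newcommand{\mS}{\boldsymbol{S}}
\newcommand{\mU}{\boldsymbol{U}}
\newcommand{\mV}{\boldsymbol{V}}
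\newcommand{\mDelta}{\boldsymbol{\Delta}}
\newcommand{\mSigma}{\boldsymbol{\Sigma}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}

\title{Hutch++: A Simple Analysis, One Query at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Hutch++, the algorithm of Meyer, Musco, Musco, and Woodruff for approximating the trace of a positive semidefinite (PSD) matrix from matrix-vector products. We give a short, self-contained proof of its main guarantee: with random sign vectors, $O(\sqrt{\log(1/\delta)}/\eps+\log(1/\delta))$ products yield a $(1\pm\eps)$ approximation with probability $1-\delta$. Earlier proofs import a theorem on randomized low-rank approximation. We instead run Gram--Schmidt on the sketch and apply Cauchy--Schwarz twice. The argument needs no subspace embeddings, no singular value bounds for random matrices, and no comparison with a best low-rank approximation. It also gives explicit constants.
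\end{abstract}

\section{Introduction}

A basic task in numerical linear algebra is to approximate $\tr(\mA)$ when the matrix $\mA\in\R^{d\times d}$ is available only through queries $\vx\mapsto\mA\vx$. The task arises when $\mA$ is a function of another matrix, such as an inverse or an exponential, that is cheap to apply but expensive to form. The classical method, due to Girard and Hutchinson \cite{Gir87,Hut90}, averages random quadratic forms:
\begin{equation}\label{eq:hutch}
\hutch_k(\mA)=\frac1k\sum_{i=1}^k\vg_i^T\mA\vg_i,
\end{equation}
where $\vg_1,\dots,\vg_k$ are independent and uniform in $\{+1,-1\}^d$. For PSD $\mA$, it reaches relative error $\eps$ with constant probability after $O(1/\eps^2)$ queries.

\subsection{The Hutch++ Estimator}

Meyer, Musco, Musco, and Woodruff \cite{MMMW21} lowered this cost to $O(1/\eps)$. Their algorithm computes the trace exactly on the span of a random sketch $\mA\mS$, and uses \eqref{eq:hutch} only for what is left.

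\begin{algorithm}[H]
\caption{Hutch++ \cite{MMMW21}}\label{alg:hpp}
{\bfseries input}: Query access to $\mA\in\R^{d\times d}$. A budget of $m=3k$ queries.\\
{\bfseries output}: An estimate of $\tr(\mA)$.
\begin{algorithmic}[1]
\STATE Draw $\mS=[\vs_1,\dots,\vs_k]$ and $\mG=[\vg_1,\dots,\vg_k]$ with independent uniform $\pm1$ entries.
\STATE Orthonormalize the columns of $\mA\mS$ to get $\mQ$. Write $\mDelta=(\mI-\mQ\mQ^T)\mA(\mI-\mQ\mQ^T)$.
\STATE {\bfseries return} $\hpp(\mA)=\tr(\mQ^T\mA\mQ)+\hutch_k(\mDelta)$.
\end{algorithmic}
\end{algorithm}

\noindent If $\mA\mS$ is rank deficient, $\mQ$ may have fewer than $k$ columns, or it may be padded with extra ones. We only use that its columns are orthonormal, that their span contains the columns of $\mA\mS$, and that $\mQ$ is independent of $\mG$.

\subsection{Our results}

Our contribution is a simpler proof of Theorem~1 of \cite{MMMW21}, in the following explicit form.

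\begin{theorem}\label{thm:main}
Let $\eps>0$, $\delta\in(0,1)$, and $L=\ln(3/\delta)$. If Algorithm~\ref{alg:hpp} is run on a PSD matrix $\mA$ with $m\ge\max\{48\sqrt L/\eps,\;36L\}$ queries, then with probability at least $1-\delta$,
\[
(1-\eps)\tr(\mA)\le\hpp(\mA)\le(1+\eps)\tr(\mA).
\]
\end{theorem}

In the usual range $\delta\le1/2$, this is the bound $m=O(\sqrt{\log(1/\delta)}/\eps+\log(1/\delta))$ of \cite{MMMW21}, for the same algorithm and the same random vectors.

The difficulty is to show that $\|\mDelta\|_F^2=O(\tr(\mA)^2/k)$ except with probability $e^{-\Omega(k)}$. The established route shows that $\mQ\mQ^T\mA$ competes with the best approximation of rank $\Omega(k)$. For that, $\mS^T$ must be well behaved on \emph{every} vector in the top eigenspace of $\mA$, which is a statement from random matrix theory.

We avoid that statement by revealing one column of $\mS$ at a time. While the residual is large, each column is likely to capture a noticeable share of $\tr(\mA)$. The shares sum to at most one, so the residual cannot stay large for long. All that this argument needs to know about sign vectors is the mean and variance of a quadratic form. We combine it with the standard tail bound for \eqref{eq:hutch}, which we also prove, so Theorem~\ref{thm:main} rests on no imported results.

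The proof consists of Lemmas~\ref{lem:hutch}--\ref{lem:residual} and a union bound. After it, we note that the same argument covers sub-Gaussian vectors, non-PSD matrices, a non-adaptive estimator, and the variance. It does not give the finer bounds of \cite{MMMW21} for matrices with rapidly decaying spectra, and we do not revisit that paper's lower bounds.

\subsection{Prior Work}

\textbf{Analyses of Hutch++.}
Let $\mA_r$ be a best rank-$r$ approximation to $\mA$. The proof in \cite{MMMW21} combines the Hanson--Wright inequality \cite{RV13}, the bound $\|\mA-\mA_r\|_F\le\tr(\mA)/\sqrt r$, and a theorem from \cite{MM20} stating that $O(r+\log(1/\delta))$ sign vectors give residual $O(\|\mA-\mA_r\|_F)$. The last ingredient is itself built from subspace embeddings, obtained by a net argument, and high-probability approximate matrix multiplication; see \cite{Woo14}. Our Lemmas~\ref{lem:step} and~\ref{lem:residual} replace the second and third ingredients, along with the tools beneath them.

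The later analyses that we know of also pass through low-rank approximation. This includes the account in \cite[Remark 13.7]{Epp25}, the non-adaptive results of \cite{JPWZ21,PCK22}, and the operator version in \cite{BGKO26}. For Gaussian sketches, bounds on the pseudoinverse of a Gaussian matrix \cite{HMT11} can replace subspace embeddings. Sketches with bounded fourth moments can be handled through subspace injections \cite{CEMT25}, which rely on a theorem about the smallest eigenvalue of a sample covariance matrix. Particularly short arguments are available for the mean-square error \cite{MMMW21,ETW24,EKN26}, but with Chebyshev's inequality they give only $m=O(1/(\eps\sqrt\delta))$.

\medskip\noindent\textbf{Sequential arguments.}
Following a residual step by step is standard in adaptive column sampling \cite{DRVW06}. The closest precedent for our proof is the analysis of randomly pivoted Cholesky by Chen, Epperly, Tropp, and Webber \cite{CETW25}, where one step lowers the trace of the residual $\mR$ by $\|\mR\|_F^2/\tr(\mR)$ in expectation. For the same algorithm, Divan and Gilles \cite{DG26} bound the expectation of a product over all steps and then use monotonicity of the residual, as we do. That algorithm samples from a distribution adapted to the residual. What we add is that oblivious sign vectors make comparable progress, by inequality \eqref{eq:key} below, and that this alone yields the full Hutch++ guarantee. Lemma~\ref{lem:step} is a form of the second moment method of Paley and Zygmund.

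\section{Preliminaries}

\textbf{Notation.}
We write $\|\cdot\|_2$ for the Euclidean norm of a vector and $\|\cdot\|_F$ for the Frobenius norm of a matrix. A \emph{sign vector} is a uniformly random element of $\{+1,-1\}^d$. Multiplication by an orthogonal projection never increases the Frobenius norm. A PSD matrix $\mA$ is symmetric, has $\|\mA\|_F\le\tr(\mA)$, and satisfies the Cauchy--Schwarz inequality $(\vq^T\mA\vs)^2\le(\vq^T\mA\vq)(\vs^T\mA\vs)$.

\medskip\noindent\textbf{Hutchinson's Analysis.}
For symmetric $\mM$ and a sign vector $\vs$, we have $\vs^T\mM\vs=\tr(\mM)+2\sum_{i<j}M_{ij}s_is_j$. The products $s_is_j$ are uncorrelated, with mean $0$ and variance $1$. Hence
\begin{equation}\label{eq:moments}
\E[\vs^T\mM\vs]=\tr(\mM)\qquad\text{and}\qquad\Var[\vs^T\mM\vs]\le2\|\mM\|_F^2.
\end{equation}
In particular, if $\mM$ is PSD with trace $1$, then $\vs^T\mM\vs$ has mean $1$ and second moment at most $3$. The matching tail bound is well known; see \cite{RV13,CK22,MMMW21} for versions of it. Appendix~\ref{app:hutch} gives a short proof of the following one.

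\begin{lemma}\label{lem:hutch}
Let $\mDelta\in\R^{d\times d}$ be fixed, $L>0$, and $k\ge8L$. With probability at least $1-2e^{-L}$,
\[
|\hutch_k(\mDelta)-\tr(\mDelta)|\le\pi\sqrt{2L/k}\;\|\mDelta\|_F.
\]
\end{lemma}

\section{Complexity Analysis}

We begin with the intuition. Suppose that $\tr(\mA)=1$, and let $\mR$ be the part of $\mA$ left after projecting off the columns of the sketch seen so far. The next column $\mA\vs$ adds the direction $\vq=\mR\vs/\|\mR\vs\|_2$ to the basis. By Cauchy--Schwarz, this direction captures trace
\[
\vq^T\mA\vq\ \ge\ \frac{(\vq^T\mA\vs)^2}{\vs^T\mA\vs}\ =\ \frac{\|\mR\vs\|_2^2}{\vs^T\mA\vs}.
\]
On the right, the numerator has mean $\|\mR\|_F^2$ and the denominator has mean $1$. Only one unit of trace is available, so $\|\mR\|_F^2$ should fall to $O(1/k)$ within $k$ steps. Our first lemma makes the gain from a single step precise.

\begin{lemma}\label{lem:step}
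Let $\mA$ be PSD with $\tr(\mA)=1$, let $\|\mB\|_F=1$, and let $\vs$ be a sign vector. If a random variable $Z\ge0$ always satisfies $\|\mB\vs\|_2^2\le Z\cdot\vs^T\mA\vs$, then $\E[e^{-Z}]\le5/6$.
\end{lemma}

\begin{proof}
Let $X=\vs^T\mB^T\mB\vs$ and $Y=\vs^T\mA\vs$. Both are nonnegative, and by \eqref{eq:moments} both have mean $1$ and second moment at most $3$. So $\E[XY]\le\frac12\E[X^2+Y^2]\le3$ as well. By hypothesis $X\le ZY\le(e^Z-1)Y$, which rearranges to $X\le(1-e^{-Z})(X+Y)$. Thus $X\le\sqrt{1-e^{-Z}}\cdot\sqrt{X^2+XY}$, and Cauchy--Schwarz gives
\[
1=(\E X)^2\le\E[1-e^{-Z}]\cdot\E[X^2+XY]\le6\,\E[1-e^{-Z}].\qedhere
\]
\end{proof}

Multiplying this bound over the $k$ columns of $\mS$ gives an exponentially small failure probability.

\begin{lemma}\label{lem:residual}
Let $\mA$ be PSD and let $\mQ$ be as in Algorithm~\ref{alg:hpp}. With probability at least $1-e^{-k/12}$,
\[
\|(\mI-\mQ\mQ^T)\mA\|_F^2\le\frac{12}{k}\tr(\mA)^2.
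\]
\end{lemma}

\begin{proof}
The case $\mA=\boldsymbol 0$ is trivial, so scale to $\tr(\mA)=1$. Let $\mP_j$ project onto the orthogonal complement of $\mA\vs_1,\dots,\mA\vs_j$, with $\mP_0=\mI$. Let $\vq_j$ be the $j$th Gram--Schmidt vector: the unit vector along $\mP_{j-1}\mA\vs_j$, or $\boldsymbol 0$ if $\mP_{j-1}\mA\vs_j=\boldsymbol 0$. Define
\[
\mR_j=\mP_j\mA\qquad\text{and}\qquad a_j=\vq_j^T\mA\vq_j\ge0,
\]
which depend only on $\vs_1,\dots,\vs_j$. The projections are nested and the nonzero $\vq_j$ are orthonormal, so
\begin{equation}\label{eq:budget}
\|\mR_0\|_F\ge\dots\ge\|\mR_k\|_F\qquad\text{and}\qquad a_1+\dots+a_k\le1.
\end{equation}
Since $\mP_{j-1}\vq_j=\vq_j$, Cauchy--Schwarz gives
\begin{equation}\label{eq:key}
\|\mR_{j-1}\vs_j\|_2^2=(\vq_j^T\mA\vs_j)^2\le a_j\cdot\vs_j^T\mA\vs_j.
\end{equation}

Set $t=k/12$. Let $W_j=e^{-ta_j}$ if $\|\mR_{j-1}\|_F^2>1/t$, and $W_j=0$ otherwise. We claim that
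\[
\E[W_j\mid\vs_1,\dots,\vs_{j-1}]\le5/6.
\]
The conditioning fixes $\mR_{j-1}$, and hence which case applies. In the first case, \eqref{eq:key} lets us use Lemma~\ref{lem:step} with $\mB=\mR_{j-1}/\|\mR_{j-1}\|_F$ and $Z=ta_j$. In the second there is nothing to prove. It follows that $\E[W_1\cdots W_k]\le(5/6)^k\le e^{-k/6}$.

If $\|\mR_k\|_F^2>1/t$, then by \eqref{eq:budget} every step is in the first case and $W_1\cdots W_k\ge e^{-t}$. By Markov's inequality, this has probability at most $e^te^{-k/6}=e^{-k/12}$. Finally, $\|(\mI-\mQ\mQ^T)\mA\|_F\le\|\mR_k\|_F$, because the span of $\mQ$ contains every $\mA\vs_j$.
\end{proof}

We finish as in \cite{MMMW21}, by applying the bound for Hutchinson's estimator to the residual.

\begin{mainrestated}
Let $L=\ln(3/\delta)$ and $k=m/3\ge\max\{16\sqrt L/\eps,\;12L\}$. For PSD $\mA$, with probability at least $1-\delta$, we have $|\hpp(\mA)-\tr(\mA)|\le\eps\tr(\mA)$.
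\end{mainrestated}

\begin{proof}
We have $\tr(\mA)=\tr(\mQ^T\mA\mQ)+\tr(\mDelta)$ and $\|\mDelta\|_F\le\|(\mI-\mQ\mQ^T)\mA\|_F$. Since $\mG$ is independent of $\mQ$, Lemma~\ref{lem:hutch} applies to $\mDelta$ conditionally on $\mQ$. So, except with probability $2e^{-L}+e^{-k/12}\le3e^{-L}=\delta$,
\begin{align*}
|\hpp(\mA)-\tr(\mA)|=|\hutch_k(\mDelta)-\tr(\mDelta)|
&\le\pi\sqrt{2L/k}\;\|\mDelta\|_F\tag{Lemma~\ref{lem:hutch}}\\
&\le\frac{\pi\sqrt{24L}}{k}\tr(\mA).\tag{Lemma~\ref{lem:residual}}
\end{align*}
This is at most $\eps\tr(\mA)$, since $\pi\sqrt{24}<16$.
\end{proof}

The rest of this section and Section~\ref{sec:variance} contain extensions, which Theorem~\ref{thm:main} does not use.

\medskip\noindent\textbf{Other random vectors.}
It is noted in \cite{MMMW21} that signs can be replaced by i.i.d.\ sub-Gaussian entries with mean $0$ and variance $1$. For $\mS$, our proof needs only a finite fourth moment $\kappa$. Indeed, with $h=\max\{3,\kappa\}$ and $\mM$ symmetric,
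\[
\Var[\vs^T\mM\vs]=2\sum_{i\ne j}M_{ij}^2+(\kappa-1)\sum_iM_{ii}^2\le(h-1)\|\mM\|_F^2.
\]
So Lemma~\ref{lem:step} holds with $1-\frac1{2h}$ in place of $\frac56$, and Lemma~\ref{lem:residual} holds with $4h$ in place of $12$.

For $\mG$, we use the Hanson--Wright inequality \cite[Theorem 1.1]{RV13} as in \cite{MMMW21}. It states that if $\vx$ has independent mean-zero entries of sub-Gaussian norm at most $K$, then for any square $\mM$ and $u\ge0$,
\[
\Pr\bigl[|\vx^T\mM\vx-\E\vx^T\mM\vx|>u\bigr]\le2\exp\Bigl(-c\min\Bigl\{\frac{u^2}{K^4\|\mM\|_F^2},\frac{u}{K^2\|\mM\|_{\mathrm{op}}}\Bigr\}\Bigr),
\]
where $c>0$ is absolute. Taking $\mM$ block diagonal with $k$ copies of $\mDelta$ gives Lemma~\ref{lem:hutch} with error $K^2\sqrt{L/(ck)}\,\|\mDelta\|_F$ for $k\ge L/c$. Theorem~\ref{thm:main} follows, with constants depending on $\kappa$ and $K$.

\medskip\noindent\textbf{General square matrices.}
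Let $\mA=\mU\mSigma\mV^T$ be a singular value decomposition, scaled so that the nuclear norm $\|\mA\|_*=\tr(\mSigma)$ is $1$. Redefine $a_j=\vq_j^T\mU\mSigma\mU^T\vq_j$. Then \eqref{eq:budget} still holds, and \eqref{eq:key} holds with $\vs_j^T\mV\mSigma\mV^T\vs_j$ as its last factor. As $\mV\mSigma\mV^T$ is PSD with trace $1$, the rest of the proof is unchanged. So for every square $\mA$, and $m$ as in Theorem~\ref{thm:main}, we have $|\hpp(\mA)-\tr(\mA)|\le\eps\|\mA\|_*$ with probability at least $1-\delta$.

\subsection{A Non-Adaptive Variant}

The Nystr\"om++ estimator of Persson, Cortinovis, and Kressner \cite{PCK22} is
\[
\tr(\tilde\mA)+\hutch_k(\mA-\tilde\mA),\qquad\text{where }\ \tilde\mA=\mA\mS(\mS^T\mA\mS)^+(\mA\mS)^T
\]
and $^+$ is the pseudoinverse. It makes only the $2k$ queries $\mA\mS$ and $\mA\mG$, all chosen in advance.

\begin{theorem}
Let $\mA$ be PSD, $L=\ln(3/\delta)$, and $k\ge\max\{16\sqrt L/\eps,\;12L\}$. With probability at least $1-\delta$, Nystr\"om++ with sign vectors has error at most $\eps\tr(\mA)$.
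\end{theorem}

\begin{proof}
Scale to $\tr(\mA)=1$. Define $\mP_j$ and $\vq_j$ as in Lemma~\ref{lem:residual}, but from the vectors $\mA^{1/2}\vs_j$. Keep $a_j=\vq_j^T\mA\vq_j$, and set $\mR_j=\mA^{1/2}\mP_j\mA^{1/2}$. Since $\mI-\mP_k=\mA^{1/2}\mS(\mS^T\mA\mS)^+\mS^T\mA^{1/2}$, we have the known identity $\mR_k=\mA-\tilde\mA$ \cite{Git11}. Also $\|\mR_j\|_F=\|\mP_j\mA\mP_j\|_F$, so \eqref{eq:budget} holds. From $\mP_{j-1}\mA^{1/2}\vs_j=(\vq_j^T\mA^{1/2}\vs_j)\,\vq_j$ we get
\[
\|\mR_{j-1}\vs_j\|_2^2=a_j\,(\vq_j^T\mA^{1/2}\vs_j)^2\le a_j\cdot\vs_j^T\mA\vs_j,
\]
which replaces \eqref{eq:key}. The proof of Lemma~\ref{lem:residual} now gives $\|\mA-\tilde\mA\|_F^2\le12/k$ except with probability $e^{-k/12}$. Conclude as for Theorem~\ref{thm:main}, with $\mDelta=\mA-\tilde\mA$.
\end{proof}

\section{Variance Analysis}\label{sec:variance}

An explicit variance bound of $16\tr(\mA)^2/(m-2)^2$ is given in \cite{MMMW21} for a variant with Gaussian $\mS$ and a different division of the queries. Our argument gives a larger constant, but applies to Algorithm~\ref{alg:hpp} itself.

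\begin{theorem}
For PSD $\mA$, we have $\E[\hpp(\mA)]=\tr(\mA)$ and $\Var[\hpp(\mA)]\le\frac{54}{m^2}\tr(\mA)^2$.
\end{theorem}

\begin{proof}
Scale to $\tr(\mA)=1$. In the setting of Lemma~\ref{lem:step} we have $X\le\sqrt Z\sqrt{XY}$, so $1\le\E[Z]\,\E[XY]\le3\E[Z]$. By \eqref{eq:key}, we may take $Z=a_j/\|\mR_{j-1}\|_F^2$ when $\mR_{j-1}\neq\boldsymbol 0$. Hence in all cases $\|\mR_{j-1}\|_F^2\le3\E[a_j\mid\vs_1,\dots,\vs_{j-1}]$. Taking expectations, summing over $j$, and using \eqref{eq:budget} gives $\E\|\mR_k\|_F^2\le3/k$.

By \eqref{eq:moments}, the estimator has mean $\tr(\mA)$ and variance at most $2\|\mDelta\|_F^2/k$, conditionally on $\mQ$. Since $\|\mDelta\|_F\le\|\mR_k\|_F$, its total variance is at most $6/k^2=54/m^2$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:hutch}}\label{app:hutch}

We compare signs with Gaussians through Jensen's inequality, a classical device \cite[Chapter 4]{LT91}.

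\begin{proof}
Replacing $\mDelta$ by $(\mDelta+\mDelta^T)/2$ leaves the error unchanged and does not increase the norm. So assume that $\mDelta$ is symmetric and, the zero case being trivial, that $\|\mDelta\|_F=1$. Let $\mM$ be $\mDelta$ with its diagonal set to zero. Then $\vg^T\mDelta\vg-\tr(\mDelta)=\vg^T\mM\vg$ for any sign vector $\vg$, and the eigenvalues $\mu_i$ of $\mM$ satisfy $\sum_i\mu_i=0$ and $\sum_i\mu_i^2\le1$.

Realize $\vg$ as the signs of a standard Gaussian vector $\vz$. The magnitudes $|z_i|$ are independent of each other and of $\vg$, with mean $\sqrt{2/\pi}$. As $\mM$ has zero diagonal, $\E[\vz^T\mM\vz\mid\vg]=\frac2\pi\vg^T\mM\vg$. For $|\theta|\le1/2$,
\[
\E\,e^{\theta\vg^T\mM\vg/\pi}
\le\E\,e^{\theta\vz^T\mM\vz/2}
=\prod_i(1-\theta\mu_i)^{-1/2}
\le\prod_ie^{(\theta\mu_i+\theta^2\mu_i^2)/2}
\le e^{\theta^2/2}.
\]
The first three steps use Jensen's inequality, the rotation invariance of $\vz$, and $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$.

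Now take $\theta=\sqrt{2L/k}\le1/2$. By independence of $\vg_1,\dots,\vg_k$ and Markov's inequality, for either choice of sign,
\[
\Pr\Bigl[\pm\frac1k\sum_{i=1}^k\vg_i^T\mM\vg_i>\pi\theta\Bigr]\le e^{-k\theta^2}\,e^{k\theta^2/2}=e^{-L}.\qedhere
\]
\end{proof}

\end{document}
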